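# Where the Student Puts Its Mass: Curvature and Dimension Bias in Denoising Score Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising score distillation (DSD) trains a one-step generator from a diffusion model that has seen only noisy data. Teacher and student need not agree on the noise level. They disagree in the linear theory of DSD, and overestimating an unknown noise level has been suggested as a regularizer. This mismatch has been judged by how close it brings samples to the data manifold. We ask what it does to their distribution *along* the manifold, and find that the distortion can survive as the noise tends to zero, even with exact scores. We identify the limiting variational problem for Fisher distillation. When the schedule is concentrated at the scale of the mismatch, the student's density relative to the data is the squared ground state of a Schrödinger operator with a curvature potential. The student favors bends and discards lower-dimensional components. For general bounded schedules we give a necessary and sufficient condition for recovering the data, and among power laws the likelihood weighting is exactly critical. On concentrated schedules, KL distillation has no curvature bias, but reweights components exponentially in their dimension.

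## 1 Introduction

Chen et al. [1] found that distilling a diffusion model trained on noisy images can produce a generator better than its teacher. Their explanation takes Gaussian data on a subspace, a low-rank linear generator, and a teacher whose noise variance exceeds the student's by $\sigma^2$. The optimal student finds the subspace and inflates the variance on it by $1+\sigma^2$. It therefore converges to the clean law as $\sigma\to0$, whatever the schedule. The same work and its successor [2] observe that a mismatch of the opposite sign, caused by overestimating $\sigma$, keeps samples closer to the data manifold.

Other results also suggest that such effects are small at small noise. Serov et al. [3] find that variance misspecification in finite Gaussian mixtures matters little at high signal-to-noise ratio. Rawal [4] computes the curvature bias of denoising score matching on a manifold, which has order $\sigma^2$. Li et al. [5] show that score errors of order one can produce arbitrary densities on a manifold. These works do not determine which density a distillation loss selects.

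We determine it, and show that **a vanishing mismatch can move a nonvanishing amount of mass, in a way dictated by geometry.** Our contributions are:

- **The limiting student.** Theorem 1 reduces Fisher distillation to an explicit variational problem on the manifold, with one term for dimension and one for curvature. Corollary 1 solves it for concentrated schedules.
- **A consistency criterion.** Corollary 2 shows that two moments of the schedule decide whether the data are recovered.
- **A separation between losses.** Theorem 2 gives the limiting KL student in closed form. On a single closed curve, KL distillation can be consistent while the Fisher limit is almost disjoint from the data.

Curvature potentials are classical for quantum particles confined to thin tubes [6, 7], where they have also been derived by $\Gamma$-convergence [8]. A generator confined to the true manifold turns out to feel a multiple of this classical potential. An unrestricted generator also moves the manifold, which changes the potential. The mean-curvature bias of Gaussian smoothing [9] and the link between small-noise denoising error and dimension [10] are known as well. To our knowledge, their effect on the law selected by distillation has not been identified.

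## 2 Background

### 2.1 Score Distillation

We index noise levels by variance and write $q_t=q*\mathcal N(0,tI_d)$. Score distillation fits the generator's law $q$ by comparing $q_t$ with the teacher across levels. SiD [11] is based on the Fisher divergence
$$I(f\|g)=\int f\,|\nabla\log f-\nabla\log g|^2,$$
and DMD [12] on $\mathrm{KL}(f\|g)$. In both, the student is the first argument.

### 2.2 Ambient Tweedie with an Assumed Noise Level

Let $y=x+\sigma\epsilon$ with $x\sim p$, and suppose training assumes the level $\hat\sigma$. Ambient Tweedie [13] forms $x_t=y+\sqrt{t-\hat\sigma^2}\,\epsilon'$ and fits $(1-\hat\sigma^2/t)f(x_t)+(\hat\sigma^2/t)x_t$ to $y$. Put
$$\delta=\hat\sigma^2-\sigma^2 .$$
Then $x_t\sim p_{t-\delta}$, and Tweedie's formula gives the optimum $f(x)=x+t\nabla\log p_{t-\delta}(x)$. The fake model is trained on samples corrupted at level $\hat\sigma$, so it learns $\nabla\log q_t$.

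## 3 Distillation under Noise Mismatch

**Problem Statement.** Given mismatches $\delta_n\to0$ and schedules $w_n$, we seek the limit of the minimizers of
$$\mathcal L_n(q)=\int I(q_t\|p_{t-\delta_n})\,w_n(dt). \tag{1}$$
The loss in Theorem 1 of [1] is the case $\delta=-\sigma^2$. Overestimation is the case $\delta>0$. Throughout,
$$s=t-\delta,\qquad \beta=\delta/s,\qquad \theta=\delta/t=\beta/(1+\beta).$$

**A Toy Example.** For intuition, take data on a circle of radius $R$. The radial scores of teacher and student have slopes $-1/s$ and $-1/t$. After the student's radius is optimized, the loss is approximately $(1/s-1/t)^2$ times the variance of its noisy radius. That variance is $t-t^2/(2R^2)+\cdots$, which gives
$$\frac{\beta^2}{t}-\frac{\beta^2}{2R^2}+\cdots .$$
Each normal direction costs $\beta^2/t$, and curvature lowers the cost by an amount of order one. Distorting the density along the manifold also costs order one, so the two effects compete.

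## 4 Theory

**Assumption 1 (Manifold Data).** $M\subset\mathbb R^d$ is a finite disjoint union of compact, connected, smooth embedded manifolds without boundary. The component through $x$ has dimension $r(x)\in\{1,\dots,d-1\}$. The clean law is $p=\rho\,\mathrm{vol}_M$, with $\rho$ smooth and positive.

Write $r_*=\max r$ and $m=d-r$. Let $\mathrm{II}$ be the second fundamental form, $|\mathrm{II}|$ its Hilbert–Schmidt norm, and $H=\operatorname{tr}\mathrm{II}$ the mean curvature vector. Let $\pi:\mathbb R^d\to M$ be a Borel nearest-point map.

**Assumption 2 (Bounded Schedules).** We have $\delta_n\to0$. For fixed $T$ and $K$, each $w_n$ is a probability measure on $(0,T]$, and $K^{-1}\le t/(t-\delta_n)\le K$ on its support. Moreover, $w_n\to w$ weakly on $[0,T]$, and
$$\gamma_n=\int\beta^2\,dw_n\to\gamma,\qquad \eta_n=\int\frac{\beta^2}{t}\,dw_n\to\eta\in[0,\infty].$$

These three limits always exist along a subsequence. Since $\beta\to0$ uniformly on $[\tau,T]$ for every $\tau>0$, the case $\gamma>0$ forces $\eta=\infty$ and $w(\{0\})>0$. We call the schedules *concentrated* if $w(\{0\})=1$.

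**Assumption 3 (Generator).** One of the following holds.

- *Free* ($\lambda=1$): $\delta_n\ge0$, and $q$ ranges over all laws on $\mathbb R^d$ with finite second moment.
- *Confined* ($\lambda=0$): $\delta_n$ has either sign, and $q$ ranges over the set $\mathcal P(M)$ of laws on $M$.

Confinement is a nonlinear counterpart of the rank constraint in [1], in which the generator is handed the true manifold. A free generator with $\delta<0$ attains zero loss at $p_{|\delta|}$, so we omit that case.

Define
$$U=\tfrac12|\mathrm{II}|^2-\tfrac{1-\lambda}{4}|H|^2,\qquad \Phi_\delta(x)=x+\tfrac{\lambda\delta}{2}H(x).$$
For $q\in\mathcal P(M)$, let $J_q(t)=I(q_t\|p_t)$ when $t>0$. Let $J_q(0)=4\int|\nabla_Mu|^2dp$ if $q=u^2p$ with $0\le u\in H^1(M)$, and $J_q(0)=\infty$ otherwise. With the convention $0\cdot\infty=0$, set
$$\mathcal E(q)=\int_{[0,T]}J_q\,dw+\eta\int(r_*-r)\,dq-\gamma\int U\,dq. \tag{2}$$
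In Theorem 1 and its corollaries, Assumptions 1–3 hold and $\mathcal L_n(q^n)\le\inf\mathcal L_n+o(1)$. Convergence of laws is weak convergence.

**Theorem 1.** *Suppose that $w(\{0\})>0$, or that $w_n\le Cw$ for a constant $C$. Then $(q^n)$ is tight, and each limit point minimizes $\mathcal E$ over $\mathcal P(M)$. The minimizer is unique if $w(\{0\})<1$. If $\gamma>0$, then also*
$$\int|x-\Phi_{\delta_n}(\pi x)|^2\,dq^n=o(\delta_n^2). \tag{3}$$

By (3), a free student lies, to leading order, on $M$ moved by mean curvature for time $\delta_n/2$.

**Corollary 1 (Ground State).** *Let the schedules be concentrated and $\gamma>0$. On the component $M_i$, let $\mu_i$ be the lowest eigenvalue of*
$$-4\left(\Delta_M+\nabla_M\log\rho\cdot\nabla_M\right)-\gamma U,$$
*and let $u_i$ be its positive eigenfunction with $\int_{M_i}u_i^2dp=1$. If $M$ is connected, then $q^n\to u_1^2p$. In general, every limit point is a mixture of those $u_i^2p$ for which $M_i$ has dimension $r_*$ and $\mu_i$ is smallest among components of that dimension.*

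**Corollary 2 (Consistency Criterion).** *Without the additional hypothesis of Theorem 1, $q^n\to p$ if and only if both of the following hold:*

1. *$\eta=0$, or $r$ is constant on $M$;*
2. *$\gamma=0$, or $U$ is constant on $M$.*

In particular, $\eta=0$ guarantees recovery of every law in Assumption 1.

**Theorem 2 (KL Distillation).** *Under Assumptions 1–3, let the schedules be concentrated, and suppose*
$$\tfrac12\int\big(\beta-\log(1+\beta)\big)\,dw_n\to\kappa .$$
*Then any $o(1)$-minimizers of $\int\mathrm{KL}(q_t\|p_{t-\delta_n})\,dw_n$ converge to the law $q^*\propto e^{\kappa r}p$.*

*Proof sketch of Theorem 1.* Completing a square bounds the Fisher loss below by a linear functional of $q$, for any trial vector field. We choose a field whose functional equals $\beta^2m/t-\beta^2U$ on $\Phi_\delta(M)$, plus the dual expression for $J_q(0)$, and grows quadratically away from $\Phi_\delta(M)$. The bound applies to every student, including atomic or finely wrinkled ones. Smooth densities on $\Phi_\delta(M)$ attain it. The displacement $\delta H/2$ does not depend on $t$, so one student attains it at all small levels simultaneously. Appendix B contains the full proofs.

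## 5 Examples

**Power-Law Schedules.** Take a free generator, fix $b=\hat\sigma^2/\sigma^2-1>0$, let $\sigma\to0$, and use $w_n(dt)\propto t^{-\alpha}dt$ on $[\hat\sigma^2,T]$. Theorem 1 applies for every $\alpha$: the schedules are concentrated when $\alpha\ge1$, and otherwise $w_n\le2w$ eventually. Direct integration gives the following.

| $\alpha$ | $\eta$ | $\gamma$ | Limiting student |
|---|---|---|---|
| $\alpha<0$ | $0$ | $0$ | Equals $p$ |
| $\alpha=0$ | $(b-\log(1+b))/T$ | $0$ | Equals $p$ exactly when $r$ is constant |
| $0<\alpha\le1$ | $\infty$ | $0$ | Drops all lower-dimensional components |
| $\alpha>1$ | $\infty$ | $\int_1^\infty\frac{(\alpha-1)b^2v^{-\alpha}}{((1+b)v-b)^2}dv$ | Ground state of Corollary 1 |

The critical case $\alpha=0$ is the likelihood weighting [14].

**Two Circles.** Let $p$ be a mixture of uniform laws on two disjoint circles of radii $R_1<R_2$, with a free generator as in Corollary 1. Then $\mu_i=-\gamma/(2R_i^2)$. The Fisher student converges to the uniform law on the smaller circle, however little data mass that circle carries. The KL student converges to $p$.

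**One Connected Curve.** Collapse does not require separated modes. Join two fixed smooth caps by parallel segments of length $L$ to form a smooth closed curve, and let $p$ be uniform. For concentrated schedules and *any* fixed $\gamma>0$, the total variation distance between the Fisher limit and $p$ tends to $1$ as $L\to\infty$. The KL limit is $p$ for every $L$.

To see this, normalize the ground state $\psi$ in arc length, so that $-4\psi''-\gamma U\psi=\mu\psi$. Consider a test function equal to $1$ on one cap that falls linearly to zero over length $R$ on each side. Its energy is $8/R-\gamma\int_{\rm cap}U$, which is negative for large $R$. Hence $\mu\le-c<0$ uniformly for large $L$. Also $4\int\psi'^2\le\gamma\max U$, so $\psi$ is uniformly bounded.

On the segments $\psi''=|\mu|\psi/4$, so the maximum principle gives exponential decay away from the caps, uniformly in $L$. The student thus keeps almost all its mass within a bounded distance of the caps, where $p$ has mass $O(1/L)$. This is the analogue of a bound state in a bent waveguide [15].

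## 6 Conclusion

A noise mismatch changes which parts of the data a distilled generator reproduces. Both losses can favor higher-dimensional components, and the Fisher loss can also favor curvature. Neither effect appears on a single linear subspace. For the Fisher loss, both disappear in the limit when the schedule satisfies $\int\beta^2t^{-1}dw_n\to0$.

## Appendix A: Discussions and Limitations

**Idealized Training.** As in the theory of [1], scores are exact and the population loss is minimized globally. We do not analyze SiD's surrogate gradient or finite networks, and we report no experiments.

**The Regime.** The manifold is fixed while the mismatch vanishes, and we give no rate for the convergence of $q^n$. Curvature survives in the limit only if a positive fraction of the weight sits at levels comparable to $|\delta_n|$. The dimension effect needs much less. With a correctly specified noise level, neither occurs.

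## Appendix B: Proofs

Let $N_a$ be the open $a$-neighborhood of $M$. Fix $\varepsilon>0$ with $4\varepsilon$ below the reach of $M$, and a smooth cutoff $\chi$ equal to $1$ on $N_{2\varepsilon}$ and supported in $N_{3\varepsilon}$. Functions and fields on $M$ are extended by composition with $\pi$.

All pairs $(t,\delta)$ satisfy $K^{-1}\le t/s\le K$, so $|\delta|\le Kt$ and $\beta,\theta$ are bounded. Constants may depend on $p,K,T$ and fixed test functions, but not on $t$ or $\delta$.

On $N_{3\varepsilon}$ put $\nu(y)=y-\pi y$, let $\mathsf A=\langle\mathrm{II},\nu\rangle$ be the shape operator, and define
$$D=|\nu|^2,\qquad \ell=H\cdot\nu,\qquad Q=\operatorname{tr}\big(\mathsf A(I-\mathsf A)^{-1}\big),\qquad B=2|\mathrm{II}|^2-|H|^2 .$$
Since $d\pi$ is $(I-\mathsf A)^{-1}$ composed with tangential projection,
$$\operatorname{div}\nu=m-Q,\qquad \Delta D=2(m-Q),\qquad Q=\ell+\operatorname{tr}\mathsf A^2+O(|\nu|^3). \tag{4}$$
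If $g$ vanishes on $M$, the tangential trace of its Hessian there is $-H\cdot\nabla g$. Adding the normal trace gives $\Delta\ell=-|H|^2$ and $\Delta Q=B$ on $M$.

Let $P_tg(x)=\mathbb E\,g(x+\sqrt tZ)$ with $Z\sim\mathcal N(0,I_d)$. For $x\in N_\varepsilon$, the contribution from outside $N_{2\varepsilon}$ is exponentially small, so locally defined functions may be cut off by $\chi$. The Taylor expansion $P_t=1+\frac t2\Delta+\frac{t^2}8\Delta^2+O(t^3)$ gives, on $N_\varepsilon$,
$$\begin{aligned}
P_tD&=D+t(m-Q)-t^2B/4+O(t^2|\nu|+t^3),\\
P_tQ&=Q+tB/2+O(t|\nu|+t^2),\\
P_t\ell&=\ell-t|H|^2/2+O(t|\nu|+t^2).
\end{aligned}\tag{5}$$

The first lemma is the standard Laplace expansion; compare [5].

**Lemma 1.** *On $N_{3\varepsilon}$, for $0<s\le KT$,*
$$p_s=(2\pi s)^{-m/2}e^{-D/(2s)+a_s},\qquad \|a_s-a_0\|_{C^2}\le Cs,$$
*where $a_0=\log\rho-\frac12\log\det(I-\mathsf A)$. The estimate is locally uniform over smooth families of manifolds and positive densities.*

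*Proof.* The function $x\mapsto|y-x|^2/2$ on $M$ has a unique minimum at $\pi y$, with positive definite Hessian $I-\mathsf A$. By the Morse lemma with parameters, it equals $D(y)/2+|v|^2/2$ in local coordinates $v$ that depend smoothly on $y$ and on the family. Factor out $e^{-D/(2s)}$. The integral outside the coordinate patch is then exponentially small, as are its derivatives in $y$. Inside, we have a Gaussian average, of variance $s$, of a smooth amplitude whose value at $v=0$ is $e^{a_0}$. Taylor expansion of the amplitude and its $y$-derivatives proves the claim for small $s$. Compactness covers the remaining $s$. ∎

Direct differentiation gives
$$\nu\cdot\nabla a_0=Q/2,\qquad \nabla a_0|_M=\nabla_M\log\rho+H/2 .$$

Put $S=\nabla\log p_s$. Let $e$ be a $C^1$ field with $|e|\le C(1+|y|)/t$ and $|\operatorname{div}e|\le C/t^2$. Integration by parts, as in score matching [16], shows that for $q$ with finite second moment,
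$$I(q_t\|p_s)=\int|\nabla\log q_t-S-e|^2\,dq_t+\int P_t\Gamma_e\,dq, \tag{6}$$
where $\Gamma_e=-2\operatorname{div}e-2e\cdot S-|e|^2$. For a smooth tangent field $X$ on $M$, define
$$W_X=-2\operatorname{div}_MX-2X\cdot\nabla_M\log\rho-|X|^2,$$
$$V_X=\beta^2m/t-\beta^2U+W_X,\qquad \zeta(x)=x-\Phi_\delta(\pi x).$$

**Lemma 2.** *Suppose also that, in $C^1(N_{2\varepsilon})$,*
$$e=\beta\nu/t+\xi+O(t),\qquad \xi=\lambda(\nu+\theta H/2)+X. \tag{7}$$
*For small $t$, $P_t\Gamma_e=V_X+O(\sqrt t)$ on $\Phi_\delta(M)$. If $\lambda=1$, then throughout $N_\varepsilon$,*
$$P_t\Gamma_e=V_X+\frac{\beta(2+\beta)|\zeta|^2}{t^2}+\frac{2D}{t}+O\Big(\frac{|\beta|D}{t}+|\nu|+\sqrt t\Big). \tag{8}$$

*Proof.* By Lemma 1, $S=-(1+\beta)\nu/t+\nabla a_0+O(t)$. Substituting and using (4),
$$\Gamma_e=\frac{\beta(2+\beta)D}{t^2}+\frac{\beta(Q-2m)+2\xi\cdot\nu}{t}-2\operatorname{div}\xi-2\xi\cdot\nabla a_0-|\xi|^2+O(|\nu|+t).$$
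Here $2\xi\cdot\nu=\lambda(2D+\theta\ell)$. On $M$ we have $\operatorname{div}H=-|H|^2$ and $\operatorname{div}X=\operatorname{div}_MX$. Therefore
$$-2\operatorname{div}\xi-2\xi\cdot\nabla a_0-|\xi|^2=W_X+\lambda\Big[-2m+\Big(\frac\theta2-\frac{\theta^2}4\Big)|H|^2\Big]+O(|\nu|).$$
Globally $|\Gamma_e|\le C(1+|y|^2)/t^2$, so Gaussian tails are negligible. Applying (5),
$$\begin{aligned}
P_t\Gamma_e={}&\frac{\beta^2m}{t}-\frac{\beta^2B}{4}+W_X+\frac{\beta(2+\beta)D}{t^2}-\frac{\beta(1+\beta)Q}{t}\\
&+\lambda\Big[\frac{2D+\theta\ell}{t}-\frac{\theta^2|H|^2}{4}\Big]+O(|\nu|+\sqrt t).
\end{aligned}$$
For $\lambda=0$ we have $U=B/4$, and the claim follows by evaluating on $M$.

For $\lambda=1$, use $Q=\ell+O(D)$ and $\zeta=\nu-\delta H/2$. The identities $\beta(1+\beta)-\theta=\theta\beta(2+\beta)$ and $\theta(1+\beta)=\beta$ give
$$\frac{\beta(2+\beta)D}{t^2}-\frac{(\beta(1+\beta)-\theta)\ell}{t}-\frac{\theta^2|H|^2}{4}=\frac{\beta(2+\beta)|\zeta|^2}{t^2}-\frac{\beta^2|H|^2}{4}.$$
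Since $(B+|H|^2)/4=U$, this proves (8). On $\Phi_\delta(M)$ we have $\zeta=0$ and $\nu=O(t)$, which gives the first claim. ∎

**Lemma 3 (Lower Bound).** *For each $X$ there are $C,t_0>0$ such that, for $t\le t_0$ and every $q,\delta$ allowed by Assumption 3,*
$$I(q_t\|p_s)\ge\int V_X\,d(\pi_\sharp q)+\frac{\lambda(\beta+t)}{16Kt^2}\int|\zeta|^2dq-C\sqrt t .$$

*Proof.* Take
$$e=-\vartheta S+h,\qquad \vartheta=\theta+\lambda s,\qquad h=\chi\,(\theta\nabla a_0+\lambda\theta H/2+X).$$
Tweedie's formulas for $x\sim p$ and $y=x+\sqrt sZ$ read
$$S=\frac{\mathbb E[x\mid y]-y}{s},\qquad \operatorname{div}S+\frac ds=\frac{\operatorname{tr}\operatorname{Cov}(x\mid y)}{s^2}\ge0. \tag{9}$$
They give the growth bounds on $e$, and Lemma 1 gives (7). By (6), it suffices to bound $P_t\Gamma_e$ pointwise. Lemma 2 does so in the confined case. Now let $\lambda=1$, so that $\beta\ge0$.

*Inside $N_\varepsilon$.* Since $|\nu-\zeta|\le Ct$, for small $t$ we have
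$$\frac{2D}{t}\ge\frac{|\zeta|^2}{t}-C't,\qquad C|\nu|\le\frac{|\zeta|^2}{2t}+C't,\qquad \frac{C\beta D}{t}\le\frac{\beta|\zeta|^2}{t^2}+C't .$$
Thus (8) is at least $V_X+(\beta/t^2+1/(2t))|\zeta|^2-C\sqrt t$.

*Outside $N_\varepsilon$.* For small $t$, the number $\vartheta=s(\beta+t)/t$ lies in $[(\beta+t)/K,1]$. On all of $\mathbb R^d$,
$$\Gamma_e=\vartheta(2-\vartheta)|S|^2+2\vartheta\operatorname{div}S-2(1-\vartheta)h\cdot S-2\operatorname{div}h-|h|^2 .$$
Because $X\cdot\nu=0$, the last three terms are $O(1+\theta/t)=O(\vartheta/t)$. Write $d_M$ for the distance to $M$. By (9),
$$|S|^2+\operatorname{div}S+d/s=\mathbb E[|x-y|^2\mid y]/s^2\ge d_M^2/t^2 .$$
Hence $\Gamma_e\ge\vartheta(d_M^2/t^2-C/t)$ everywhere. Also $P_td_M^2\ge d_M^2/2-dt$ and $|V_X|\le C\vartheta/t$. Where $d_M\ge\varepsilon$, it follows that for small $t$,
$$P_t\Gamma_e-V_X\ge\frac{\vartheta d_M^2}{4t^2}\ge\frac{(\beta+t)|\zeta|^2}{16Kt^2},$$
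using $|\zeta|\le2d_M$. ∎

Call $q=fp$ *regular* if $f$ is smooth and, on each component, is either positive or identically zero.

**Lemma 4 (Upper Bounds).**

*(a) For fixed regular $q$ and small $t$, the law $\tilde q=(\Phi_\delta)_\sharp q$ satisfies*
$$I(\tilde q_t\|p_s)=J_q(0)+\beta^2\int(m/t-U)\,dq+O(\sqrt t).$$

*(b) For $q\in\mathcal P(M)$ and small $t$, $I(q_t\|p_s)=J_q(t)+\beta^2t^{-1}\int m\,dq+O(1)$.*

*(c) For regular $q$ and $t\le T$, $J_q(t)\le C(1+J_q(0))$, with $C$ independent of $q$.*

*Proof.* (a) Let $M'=\{f>0\}$. Take $X=\nabla_M\log f$ on $M'$ and $X=0$ elsewhere. Integration by parts gives $\int W_Xdq=J_q(0)$. Use the field $e$ from Lemma 3. By (6) and Lemma 2, it remains to bound the square in (6).

Let $\nu_\delta$ be the normal displacement from $\Phi_\delta(M')$, which is smooth in $(y,\delta)$. Differentiating $\nu_\delta(\Phi_\delta x)=0$ gives $\partial_\delta\nu_\delta|_{\delta=0}=-\lambda H/2$ on $M'$. So, within distance $\varepsilon$ of $M'$,
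$$\nu_\delta=\nu-\lambda\delta H/2+O(t|\nu|+t^2).$$
Lemma 1 for the family $\Phi_\delta(M')$ gives there
$$\nabla\log\tilde q_t=-\nu_\delta/t+\nabla(a_0+\log f)+O(t)=S+e+O(|\nu|+t).$$
The square therefore contributes $O(t)$ on this neighborhood. Outside it, all fields are $O((1+|y|)/t)$ and the contribution is exponentially small.

(b) The field $e=\nabla\log p_t-S$ satisfies (7) with $\lambda=0$ and $X=0$. For this field the square in (6) equals $J_q(t)$. Apply Lemma 2 with $\lambda=0$.

(c) Let $x\sim q$ and $y=x+\sqrt tZ$, and let $\Pi_x$ be the normal projection at $x$. Integrating the tangential part of $(x-y)/t$ by parts on $M$ gives
$$\nabla\log q_t(y)=\mathbb E\big[\nabla_M\log(f\rho)(x)+H(x)-\Pi_x(y-x)/t\,\big|\,y\big].$$
Moreover,
$$|\nabla\log p_t(y)+\Pi_x(y-x)/t|\le C(1+|y-x|^2/t).$$
On $N_{3\varepsilon}$ this follows from Lemma 1 and $\Pi_x(y-x)-\nu(y)=O(|y-x|^2)$. Elsewhere it follows from (9) and $|y-x|\ge3\varepsilon$. Jensen's inequality and $\mathbb E|y-x|^4\le Ct^2$ finish the proof. ∎

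The last lemma is the usual dual bound for Fisher information.

**Lemma 5.** *For $q\in\mathcal P(M)$, $J_q(0)\le\sup_X\int W_X\,dq$.*

*Proof.* Suppose the supremum is $A<\infty$. Rescaling $X$ and applying the Riesz theorem gives a field $v$ with $\int|v|^2dq\le A$ and
$$-\int(\operatorname{div}_MX+X\cdot\nabla_M\log\rho)\,dq=\int X\cdot v\,dq .$$
The distribution $f=q/p$ thus has a finite measure as its gradient, so it is a BV function. Consequently $\nabla_Mf=vf\in L^1$. For $a>0$ we obtain $4\int|\nabla_M\sqrt{f+a}|^2dp\le A$. Let $a\to0$. ∎

### B.1 Proof of Theorem 1

Set $\Lambda_n=\mathcal L_n-(d-r_*)\eta_n$. We bound its infimum from above, establish compactness, and prove the matching lower bound.

**Regular competitors.** Let $q$ be regular. Lemma 4(a) with $\delta=0$ shows that $J_q$ is continuous on $[0,T]$. For $\tilde q=(\Phi_{\delta_n})_\sharp q$, consider
$$I(\tilde q_t\|p_{t-\delta_n})-\beta^2\int(m/t-U)\,dq-J_q(t).$$
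This is $O(\sqrt t)$ for small $t$ by Lemma 4(a). It tends to zero uniformly on each $[\tau,T]$ by continuity in $(t,\delta)$. Integrating against $w_n$ gives
$$\limsup\Lambda_n(q^n)\le\mathcal E(q). \tag{10}$$
The right side is finite when $q$ is carried by the components of dimension $r_*$.

**General competitors.** We extend (10) to all $q$ with $\mathcal E(q)<\infty$. Only this step uses the additional hypothesis.

If $w(\{0\})>0$, then $q=u^2p$ with $u\in H^1$. Applying the heat semigroup of $M$ to $u$ and normalizing gives regular laws $u_k^2p$ with $u_k\to u$ in $H^1$. They charge the same components as $q$. Their functions $J$ converge pointwise to $J_q$ and are uniformly bounded by Lemma 4(c). Hence $\mathcal E(u_k^2p)\to\mathcal E(q)$.

If $w(\{0\})=0$ and $w_n\le Cw$, then $\gamma=0$, and we use $q$ itself as the competitor. The difference
$$I(q_t\|p_s)-J_q(t)-\beta^2t^{-1}\int m\,dq$$
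is bounded near zero by Lemma 4(b) and tends to zero uniformly on each $[\tau,T]$. Its $w_n$-integral therefore tends to zero. Finally $\int J_q\,dw_n\to\int J_q\,dw$, because $J_q$ is continuous on $(0,T]$ and $\int_{(0,\tau]}J_q\,dw_n\le C\int_{(0,\tau]}J_q\,dw$.

**Compactness.** Take $t_0$ from Lemma 3 with $X=0$, and let $R=\max_M|x|$. For $t\ge t_0$, use $e=y/s$ in (6). By (9),
$$\Gamma_e\ge(|y|^2-2R|y|)/s^2-2d/s .$$
Together with Lemma 3 for $t\le t_0$, this gives $\Lambda_n(q)\ge c\int|x|^2dq-C$. So $(q^n)$ is tight. Pass to a subsequence with $q^n\to q$.

If $t_n\to t>0$, then $q^n_{t_n}$ and its gradient converge pointwise to $q_t$ and its gradient. Fatou's lemma gives $\liminf I(q^n_{t_n}\|p_{t_n-\delta_n})\ge I(q_t\|p_t)$. Skorokhod's representation of $w_n\to w$ and a second use of Fatou's lemma yield
$$\liminf\int_{(\tau,T]}I(q^n_t\|p_s)\,dw_n\ge\int_{(\tau,T]}I(q_t\|p_t)\,dw. \tag{11}$$

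Suppose first that $w(\{0\})=\eta=0$. Then $\gamma=0$, and (10) with competitor $p$ gives $\mathcal L_n(q^n)\to0$. By (11), $q_t=p_t$ for some $t>0$. Thus $q=p$, which minimizes $\mathcal E$.

In all other cases we claim that $\int|\zeta|^2dq^n\to0$. This is trivial for a confined generator. For a free generator it follows from Lemma 3 and (10), once we know that
$$\int_{(0,t_0]}(\beta+t)t^{-2}\,dw_n\to\infty .$$
This divergence is clear if $w(\{0\})>0$. If $\eta>0$, the integral is at least $(\eta_n-o(1))/(K\tau)$ for every small $\tau$. Hence $q\in\mathcal P(M)$ and $\bar q^n:=\pi_\sharp q^n\to q$.

**Matching lower bound.** Fix $X$ and a small $\tau>0$ that is not an atom of $w$. Integrating Lemma 3 over $(0,\tau]$ gives
$$\begin{aligned}
\Lambda_n(q^n)\ge{}&w_n((0,\tau])\int W_X\,d\bar q^n+\eta_n\int(r_*-r)\,d\bar q^n-\gamma_n\int U\,d\bar q^n\\
&+\int_{(\tau,T]}I(q_t^n\|p_s)\,dw_n+\mathcal R_n-C\sqrt\tau-o(1),
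\end{aligned}$$
where
$$\mathcal R_n=\frac{\lambda}{16K}\int_{(0,\tau]}\frac{\beta}{t^2}\,dw_n\int|\zeta|^2dq^n\ge0 .$$
Let $n\to\infty$ using (11), then let $\tau\to0$, and take the supremum over $X$ using Lemma 5. We obtain $\liminf\Lambda_n(q^n)\ge\mathcal E(q)$. With (10), this shows that $q$ minimizes $\mathcal E$.

**Displacement and uniqueness.** Claim (3) is trivial when $\lambda=0$. Let $\lambda=1$ and $\gamma>0$. We have $\beta/t^2\ge\beta^3/(K^2\delta_n^2)$ and $\int\beta^3dw_n\ge\gamma_n^{3/2}$. Levels above $\tau$ contribute $o(1)$ to the last integral. Thus, for large $n$,
$$\mathcal R_n\ge c\,\delta_n^{-2}\int|\zeta|^2dq^n,$$
with $c>0$ independent of $X$ and $\tau$. If (3) failed along a subsequence, retaining $\mathcal R_n$ in the previous step would contradict (10).

For $t>0$, the functional $J_q(t)=\int|\nabla q_t-q_t\nabla\log p_t|^2/q_t$ is convex in $q$. Equality in the convexity inequality forces equal scores, and hence equal laws. The remaining terms of $\mathcal E$ are convex, so the minimizer is unique when $w((0,T])>0$. ∎

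### B.2 Proofs of the Corollaries

**Corollary 1.** Here $\eta=\infty$, so minimizers charge only components of dimension $r_*$. On these,
$$\mathcal E(u^2p)=\int\big(4|\nabla_Mu|^2-\gamma Uu^2\big)\,dp .$$
The claim follows from the Rayleigh principle and the simplicity of the lowest eigenvalue on a connected compact manifold. ∎

**Corollary 2.** Without the step on general competitors, Section B.1 still shows that $(q^n)$ is tight. It also shows that every limit point lies in $\mathcal P(M)$ and has energy at most that of every regular law.

If both conditions hold, then $\mathcal E(q)=\int J_q\,dw+\text{const}$. Its unique minimizer is the regular law $p$, so $q^n\to p$.

Otherwise it suffices to find a regular law with smaller energy than $p$. If $\eta=\infty$ and $r$ is nonconstant, then $\mathcal E(p)=\infty$ and we are done. In the remaining cases, $V=\eta(r_*-r)-\gamma U$ is smooth, finite and nonconstant.

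Take $g=-c\,(V-\int V\,dp)$, with $c>0$ so small that $|g|\le1/2$, and set $q^{(a)}=(1+ag)p$ for $0<a\le1$. With $g^{(t)}=(gp)_t/p_t$, which also satisfies $|g^{(t)}|\le1/2$,
$$J_{q^{(a)}}(t)=a^2\int\frac{|\nabla g^{(t)}|^2}{1+ag^{(t)}}\,dp_t\le3a^2J_{q^{(1)}}(t)\le Ca^2 .$$
The same bound holds at $t=0$. Therefore
$$\mathcal E(q^{(a)})-\mathcal E(p)\le Ca^2-ca\operatorname{Var}_p(V),$$
which is negative for small $a$. ∎

### B.3 Proof of Theorem 2

We use the Donsker–Varadhan formula
$$\mathrm{KL}(\mu\|\mu')=\sup_g\Big\{\int g\,d\mu-\log\int e^g\,d\mu'\Big\}.$$
On $M$, smooth test functions suffice. Write $\kappa_t=\frac12(\beta-\log(1+\beta))$.

**Lower bound.** For smooth $k$ on $M$, take
$$g=\Big(\frac{\beta}{2t}+\frac1{\sqrt t}\Big)d_M^2+\chi\cdot\Big(k-\frac m2\log(1+\beta)\Big).$$
By Lemma 1, on $N_{2\varepsilon}$,
$$e^gp_s=(2\pi t)^{-m/2}\exp\big(-D/(2t)+D/\sqrt t+k+a_s\big).$$
Elsewhere, $p_s\le(2\pi s)^{-d/2}e^{-d_M^2/(2s)}$ gives $e^gp_s\le Ct^{-d/2}e^{-d_M^2/(4t)}$ for small $t$. Integrating along normal fibers, whose Jacobian is $1+O(|\nu|)$, yields
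$$\int e^gp_s=\int e^k\,dp+O(\sqrt t).$$

At every point allowed to the generator, and for small $t$,
$$P_tg\ge\kappa_tm+k+\frac{d_M^2}{4\sqrt t}-C\sqrt t .$$
On $N_\varepsilon$ this follows from (5), since $\beta D\ge0$ there and $C|\nu|\le D/(2\sqrt t)+C'\sqrt t$. Outside $N_\varepsilon$ it follows from $\beta\ge0$ and $P_td_M^2\ge d_M^2/2-dt$. Hence
$$\mathrm{KL}(q_t\|p_s)\ge\int(\kappa_tm+k)\,d(\pi_\sharp q)-\log\int e^kdp+\frac{1}{4\sqrt t}\int d_M^2\,dq-C\sqrt t. \tag{12}$$

**Upper bound.** Write $q^*=fp$, where $f$ is positive and locally constant. Lemma 1 gives, on $N_{2\varepsilon}$,
$$\log\frac{q_t^*}{p_s}=\frac{\beta D}{2t}-\frac m2\log(1+\beta)+\log f+O(t).$$
Outside, this logarithm is $O((1+|y|^2)/t)$. By (5),
$$\mathrm{KL}(q^*_t\|p_s)=\mathrm{KL}(q^*\|p)+\kappa_t\int m\,dq^*+O(t).$$

**Form of the limit.** Levels above any fixed $\tau$ have vanishing weight. There the loss is nonnegative for every $q$ and bounded for $q^*$. So (12) with $k=0$ forces $\int d_M^2\,dq^n\to0$ for any $o(1)$-minimizers $q^n$. They are therefore tight, with limit points in $\mathcal P(M)$. For such a limit point $q$, passing to the limit in (12) and taking the supremum over $k$ gives
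$$\mathrm{KL}(q\|p)+\kappa\int m\,dq\le\mathrm{KL}(q^*\|p)+\kappa\int m\,dq^* .$$
The left side minus the right side equals $\mathrm{KL}(q\|q^*)$, so $q=q^*$. ∎
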